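# On the exact order of Newton's method at every root under Hölder continuous derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0<p<1$ and $1\le m<d$. If $p\ge1000(1/m-1/d)$, we construct a system of $d$ equations in $d$ unknowns, with $p$-Hölder derivative and $d-m$ linear equations, on which Newton's method has order exactly $1+p$. This holds for every right-hand side and every starting point, other than the root, that satisfies the Mysovskii-type condition. If $p<\frac23(1/m-1/d)$ and $d-m$ equations have derivatives with a larger Hölder exponent, the corresponding one-step lower estimate can hold only at a null set of roots. In particular $O(p^{-1/2})$ unknowns suffice, and this order is optimal when at least one equation is smoother.

*Keywords:* Newton's method; Hölder continuous derivative; Exact convergent order

## 1. Introduction

We consider Newton's method
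$$x_{n+1}=x_n-f'(x_n)^{-1}\bigl(f(x_n)-w\bigr)\tag{1}$$
for the equation $f(x)=w$, where $f$ maps an open set $D\subset\mathbb R^d$ into $\mathbb R^d$ and the norm is Euclidean. The hypotheses of Mysovskii type are
$$\|f'(x)^{-1}\|\le B,\qquad \|f'(x)-f'(y)\|\le K\|x-y\|^p\qquad\forall x,y\in D.\tag{2}$$
Throughout, $0<p<1$. Convergence under a Hölder condition is classical (see [6]). Put
$$\eta=\|x_1-x_0\|,\qquad H=\frac{BK\eta^p}{1+p},\qquad \kappa_n=\frac{(1+p)^n-1}{p}.$$
Huang [4] proved that if $H<1$ and $D$ is convex and contains a suitable ball, then (1) converges to a root $x^*$, with $\|x_n-x^*\|\le\eta\sum_{i\ge n}H^{\kappa_i}$. He showed that the order $1+p$ is attained at the zero $t=0$ of $-t+Kt|t|^p/(1+p)$.

This function is smooth away from the origin, so an arbitrarily small change of the right-hand side restores quadratic convergence. Other sharpness results, for the radius of convergence [2] or for the rate under a Lipschitz condition [7], also concern one root. They leave room for a better order than $1+p$ at most roots.

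To state the question, let $N_a$ be the map $x_n\mapsto x_{n+1}$ in (1) with $w=f(a)$. Call $a$ an *exact root* if
$$\liminf_{x\to a}\frac{\|N_a(x)-a\|}{\|x-a\|^{1+p}}>0.$$
Can every point be an exact root, and how many equations does this take?

The closest construction in the literature is Assouad's embedding [1], which reverses a Hölder inequality. If the Hölder inequality for $t\mapsto f'(x+tv)v$ is reversed, a comparison of volumes forces $d\ge1/p$. We will see that far fewer equations suffice. If $m<d$ equations are allowed to be nonsmooth, Theorems 1 and 2 locate the critical exponent at $1/m-1/d$, up to absolute factors. For $m=d\ge2$ we have no lower bound.

Several tools are borrowed. Lacunary series in cyclically reused coordinates come from [1], rapidly rotating circles from Nash [5], and the loop in Lemma 1 is of the kind used in convex integration [3]. Slowly varying frames that keep new terms orthogonal to old ones were used by Tao [8]. The main new step is Lemma 2.

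## 2. Exact order at every root

**Theorem 1.** *Let $1\le m<d$, and suppose that*
$$p\ge1000\Bigl(\frac1m-\frac1d\Bigr)\qquad\text{or}\qquad m\ge\frac2p+2.$$
*Then there are $c=c(p,m,d)>0$ and a $C^1$ diffeomorphism $f$ of $\mathbb R^d$, whose last $d-m$ components are linear, such that (2) holds with $B=K=1$ and*
$$c\|x-a\|^{1+p}\le\|N_a(x)-a\|\le\frac{\|x-a\|^{1+p}}{1+p}\qquad\text{whenever }\|x-a\|\le9.\tag{3}$$

For a differentiable map $h$ write
$$R_h(x,y)=h(y)-h(x)-h'(x)(y-x).$$
With $r=\|x-y\|$, its norm is at most $2r\sup\|h'\|$, and at most $\frac12r^2\sup\|h''\|$ if $h\in C^2$. Moreover
$$N_a(x)-a=f'(x)^{-1}R_f(x,a).\tag{4}$$
Call $G:\mathbb R^d\to\mathbb R^m$ *admissible* if $G'$ is bounded and $p$-Hölder and, for some $c>0$,
$$\|R_G(x,y)\|\ge c\|x-y\|^{1+p}\qquad\text{whenever }\|x-y\|\le1.$$

We construct such maps in two lemmas. In both, $\Lambda$ is a large parameter, chosen last, and the positive constants $C,c$ depend only on $p$ and the fixed integer parameters. If $\lambda_{j+1}\ge2\lambda_j>0$, splitting the sum at $\lambda_jr=1$ gives
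$$\sum_j\min\{\lambda_j^{-p},\lambda_j^{1-p}r\}\le Cr^p.\tag{5}$$
Hence $\sum_jG_j$ has a bounded $p$-Hölder derivative whenever $\sup\|G_j^{(i)}\|=O(\lambda_j^{i-1-p})$ for $i=0,1,2$.

**Lemma 1.** *If $m\ge2/p+2$, an admissible map exists for every $d$.*

**Proof.** We first find smooth periodic functions $\phi,n:\mathbb R^d\to\mathbb C$ and $a>0$ with
$$\operatorname{Re}\bigl(\overline{n(x)}\,\phi''(x)[v,v]\bigr)\ge2a\|v\|^2 .$$
For $d=1$ take $n=-\phi=e^{ix}$. To add a variable $t$, put
$$\nu(t)=1+i\epsilon\sin t,\qquad\gamma(t)=-\tfrac14\cos2t-\tfrac{2i}{\epsilon}\sin t,$$
so that $\operatorname{Re}(\bar\nu\gamma'')=1$. Fix $\epsilon>0$ so small that $\operatorname{Re}(\overline{n\nu}\,\phi''[v,v])\ge a\|v\|^2$. For the pair $\phi+\delta n\gamma$, $n\nu$, the new quadratic form at $(v,u)$ is at least
$$(a-C\delta)\|v\|^2-C\delta\|v\||u|+\delta|n|^2u^2.$$
Since $\min|n|>0$, it is uniformly positive definite for small $\delta>0$. This completes the induction.

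By uniform continuity of $\phi''$ and a dilation, we may assume $\|R_\phi(x,y)\|\ge c\|x-y\|^2$ for $\|x-y\|\le1$. Let $J=\lfloor1/p\rfloor+1$. Define $G:\mathbb R^d\to\mathbb C^J\subset\mathbb R^m$ by adding $\Lambda^{-j(1+p)}\phi(\Lambda^jx)$ to coordinate $j\bmod J$, for each $j\ge0$.

For $0<r=\|x-y\|\le1$, choose $k$ with $\Lambda^{-1}<\Lambda^kr\le1$. Coordinate $k\bmod J$ of $R_G(x,y)$ has modulus at least
$$c\Lambda^{k(1-p)}r^2-C\Lambda^{(k-1)(1-p)}r^2-C\Lambda^{-(k+J)p}r\ \ge\ \Lambda^{k(1-p)}r^2\bigl(c-C\Lambda^{p-1}-C\Lambda^{1-Jp}\bigr).$$
As $Jp>1$, the map is admissible for large $\Lambda$. □

In Lemma 1 each frequency occupies a plane until about $1/p$ further frequencies have passed. The next construction makes one direction serve $q$ frequencies at once, although only for a few variables $\xi$. The reserved directions are then reused to detect variables $t$, and the remaining directions to detect variables $z$.

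**Lemma 2.** *Let $d\ge m$ and $s=d-m+16$. If positive integers $q,J$ satisfy*
$$m\ge4sq+2J+12,\qquad pq(J-6)\ge1,\qquad p(2J+3)\le1,\tag{6}$$
*then an admissible map $G:\mathbb R^d\to\mathbb R^m$ exists.*

**Proof.** Choose integers $b_0,b_1\ge2sq-2$ with $b_0+b_1=m-2J-16$. Write
$$x=(\xi,z^0,t^0,z^1,t^1),\qquad\xi\in\mathbb R^s,\quad z^\sigma\in\mathbb R^{b_\sigma},\quad t^\sigma\in\mathbb R^J.$$
We take $G=(G^0,G^1)$, where the half $G^\sigma$ depends on $(\xi,z^\sigma,t^\sigma)$ and has $b_\sigma+J+8$ components. The index $\sigma$ is usually omitted. Indices of $t$ are read modulo $J$.

*Step 1: a torus in a sphere.* There is a smooth periodic immersion $g$ of $\mathbb R^b$ into the unit sphere of $\mathbb R^{b+2}$. Indeed, start with a circle. Repeatedly translate the last component $\chi$ so that it is positive, and replace it by $(\chi\cos u,\chi\sin u)$ with a new variable $u$. This gives a periodic immersion into $\mathbb R^{b+1}$, which we compose with inverse stereographic projection.

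Since $\|g\|=1$,
$$-\langle g(z),R_g(z,z+u)\rangle=\tfrac12\|g(z+u)-g(z)\|^2.\tag{7}$$
So $R_g(z,z+u)=0$ implies $g(z+u)=g(z)$, then $g'(z)u=0$, and finally $u=0$. Also
$$\|R_g(z,z+u)\|\ge c\|u\|-2.\tag{8}$$
By periodicity and compactness there is $\delta>0$ such that
$$\begin{aligned}\|g(z+u)-g(z)\|&\ge c\|u\|&&\text{if }\|u\|\le\delta,\\ \|R_g(z,z+u)\|&\ge c\|u\|&&\text{if }\|u\|\ge\delta.\end{aligned}\tag{9}$$

A *wave of frequency $\mu$* is a map $\mu^{-1-p}\gamma(\mu\pi x)$, where $\pi$ is a coordinate projection and $\gamma$ is $g$ or a unit circle parametrized by arc length. With $v=y-x$, its remainder at $(x,y)$ has norm at most
$$C\min\{\mu^{-p}\|\pi v\|,\ \mu^{1-p}\|\pi v\|^2\}.\tag{10}$$

*Step 2: the levels.* Regard the target of $G^\sigma$ as the orthogonal sum of $W=\mathbb R^{b+2}\oplus\mathbb C$ and a space with orthonormal basis $e_0,\dots,e_{J+1},e',e''$. For $j\ge0$ let
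$$M_j=\{\Lambda^{j-1/2+l/q}:0\le l<q\},$$
and define $h_j$, with values in $\mathbb R^{b+2}\supset\mathbb C^{sq}$, by
$$h_j(x)=\begin{cases}\bigl(\mu^{-1-p}e^{i\mu\xi_l}\bigr)_{\mu\in M_j,\ 1\le l\le s},&j\equiv\sigma\pmod2,\\[2pt]\Lambda^{-j(1+p)}g(\Lambda^jz),&\text{otherwise.}\end{cases}$$
We call $h_j$ a *comb* in the first case and a *torus* in the second. Put $\theta_j=\Lambda^jt_j$ and $\psi(\theta)=e_0\cos\theta+e_1\sin\theta$. The $j$th *level* is
$$F_j(x)=\bigl(h_j(x),\Lambda^{-j(1+p)}e^{i\theta_j}\bigr)+\Lambda^{-j(1+p)}\psi(\theta_j).$$
It is an orthogonal sum of waves, with values in $Z=W\oplus\operatorname{span}(e_0,e_1)$.

Add the vectors $-\gamma(\mu\pi x)$ over the waves of $F_j$ that lie in $W$, and divide by the square root of their number. This gives a unit vector $\nu_j(x)\in W$. Identity (7) holds for circles too, so
$$\langle\nu_j(x),R_{F_j}(x,y)\rangle\ge c\sum\mu^{-1-p}\|\gamma(\mu\pi y)-\gamma(\mu\pi x)\|^2,\tag{11}$$
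the sum being over the same waves.

*Step 3: the frames.* Let $T_j(x)$ be the identity on $W\cap\nu_j^\perp$, and let
$$\begin{gathered}T_je_0=\psi(\theta_j),\qquad T_je_l=e_{l+1}\quad(1\le l\le J),\qquad T_je_{J+1}=\nu_j,\\ T_j\nu_j=e'',\qquad T_je''=e',\qquad T_je'=\psi'(\theta_j).\end{gathered}$$
This map is orthogonal, and its entries are polynomials in $\nu_j$, $\cos\theta_j$, $\sin\theta_j$. Define
$$U_0=I,\qquad U_{j+1}=U_jT_j,\qquad G^\sigma=\sum_{j\ge0}U_jF_j.$$

We will test the remainder against the unit vectors $n_j=U_j\nu_j$ and $\omega_j=U_j\psi'(\theta_j)$. From the definition, $n_j=U_{j+l}e_{J+2-l}$ for $1\le l\le J$, and $\omega_j=U_{j+1}e'=U_{j+2}e''$. Hence
$$n_j\perp U_iZ\quad(j<i\le j+J),\qquad\omega_j\perp U_iZ\quad(i=j+1,j+2).\tag{12}$$
Furthermore, $T_i$ maps $\operatorname{span}(e_0,\dots,e_l)$ onto $\operatorname{span}(\psi(\theta_i),e_2,\dots,e_{l+1})$ for $1\le l\le J$. Downward induction on $i$ gives
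$$U_i^{-1}\omega_j\in\operatorname{span}\bigl(\psi(\theta_i),e_2,\dots,e_{j-i+1}\bigr)\qquad(j-J\le i<j).\tag{13}$$

The frequencies of $F_j$ lie in $[\alpha_j,\beta_j]$, where $\alpha_j=\Lambda^{j-1/2}$, $\beta_j=\Lambda^{j+1/2}$ for a comb and $\alpha_j=\beta_j=\Lambda^j$ for a torus. In both cases $\beta_{j-1}=\Lambda^{-1/2}\alpha_j$. Since the factors of $U_j$ are orthogonal, the product rule and geometric summation give, uniformly in $j$,
$$\|U_j^{(i)}\|\le C(\Lambda^{-1/2}\alpha_j)^i\quad(i=1,2).$$
We also have
$$\|F_j\|\le C\alpha_j^{-1-p},\qquad\|F_j'\|\le C\alpha_j^{-p},\qquad\|F_j''\|\le C\Lambda\alpha_j^{1-p}.$$
By (5), $G'$ is bounded and $p$-Hölder for each fixed large $\Lambda$.

Fix $x,y$ and put $v=y-x$, $r=\|v\|\in(0,1]$ and $\rho_j=R_{F_j}(x,y)$. Then
$$\begin{aligned}R_{U_jF_j}(x,y)-U_j(x)\rho_j&=(U_j(y)-U_j(x))F_j(y)-(U_j'(x)v)F_j(x)\\&=R_{U_j}(x,y)F_j(y)+(U_j'(x)v)(F_j(y)-F_j(x)).\end{aligned}$$
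These two expressions bound the difference by $C\Lambda^{-1/2}\min\{\alpha_j^{-p}r,\alpha_j^{1-p}r^2\}$. So (5) gives
$$\|R_{G^\sigma}(x,y)-\Sigma\|\le C\Lambda^{-1/2}r^{1+p},\qquad\text{where }\ \Sigma=\sum_jU_j(x)\rho_j.\tag{14}$$

Choose $k\ge0$ with $\Lambda^{-1/2}<\Lambda^kr\le\Lambda^{1/2}$, and put
$$\varepsilon=\Lambda^{-(k+J+1/2)p}r.$$
The last inequality of (6) implies
$$\Lambda^{-(1-p)/2}r^{1+p}\le\Lambda^{-(J+1)p}r^{1+p}\le\varepsilon\le\Lambda^{-Jp}r^{1+p}.\tag{15}$$
It is therefore enough to show that $\|R_G(x,y)\|>\varepsilon$ when $\Lambda$ is large, independently of $x,y$. Suppose not. By (14) and (15),
$$\|\Sigma\|\le C\varepsilon\quad\text{in both halves.}\tag{16}$$
We show that the components $\Delta\xi,\Delta t,\Delta z$ of $v$ are all much smaller than $r$. All frames and test vectors are evaluated at $x$. From (10) and (15) we have
$$\sum_{i>j}\|\rho_i\|\le C\Lambda^{-(j+1/2)p}r\quad(j\ge0),\qquad\Lambda^{-j(1+p)}\le\varepsilon\quad(j>k).\tag{17}$$

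*Step 4: the variables $\xi$.* Let $P=\langle\nu_k,\rho_k\rangle$. Take the inner product of $\Sigma$ with $n_k$. By (12), (16) and (17),
$$P\le C\varepsilon+\sum_{i<k}\|\rho_i\|.\tag{18}$$
By (10) and (15), the waves of frequency at most $\Lambda^{k-1}$ contribute at most $C\Lambda^{(k-1)(1-p)}r^2\le C\varepsilon$ to the last sum.

In the half where $h_k$ is a comb, the sum contains no other waves, so $P\le C\varepsilon$. Choose $\mu\in M_k$ with $\Lambda^{-1/q}<\mu r\le1$. Then (11) gives
$$\mu^{1-p}\|\Delta\xi\|^2\le C\varepsilon.\tag{19}$$
In the other half, the remaining waves of the sum belong to the comb $h_{k-1}$. They depend only on $\xi$ and have frequencies below $\mu$. By (10) and (19) they also contribute at most $C\varepsilon$. Thus
$$\sum_{i<k}\|\rho_i\|\le C\varepsilon\quad\text{and}\quad P\le C\varepsilon\qquad\text{in both halves.}\tag{20}$$
Finally, (19) and (15) give $\|\Delta\xi\|^2\le C\Lambda^{1/q-Jp}r^2$. By the second inequality of (6),
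$$\|\Delta\xi\|\le C\Lambda^{-3p}r.\tag{21}$$

*Step 5: the variables $t$.* Work in either half. Put $\varphi_j=\Lambda^j\Delta t_j$ and
$$u_j=\Lambda^{-j(1+p)}(1-\cos\varphi_j),\qquad w_j=\Lambda^{-j(1+p)}|e^{i\varphi_j}-1-i\varphi_j|.$$
Each of the two waves of $F_j$ that depend on $t_j$ has a remainder of norm $w_j$. We have $u_k\le CP\le C\varepsilon$ by (11) and (20), and $u_j\le2\varepsilon$ for $j>k$ by (17).

Let $k\le j\le k+J$, and take the inner product of $\Sigma$ with $\omega_j$. The levels contribute as follows.

- Those below $k$ give at most $C\varepsilon$, by (20).
- A level $i$ with $k\le i<j$ gives at most $|\langle\psi(\theta_i),\rho_i\rangle|=u_i\le C\varepsilon$, by (13).
- Level $j$ gives exactly $\Lambda^{-j(1+p)}(\sin\varphi_j-\varphi_j)$.
- Levels $j+1$ and $j+2$ give zero, by (12).
- The later levels give at most $C\Lambda^{-(j+5/2)p}r$, by (17).

Together with (16) and $u_j\le C\varepsilon$, this yields
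$$w_j\le C\varepsilon+C\Lambda^{-(j+5/2)p}r\qquad(k\le j\le k+J).\tag{22}$$
For $k<j\le k+J$ we have $\Lambda^{-jp}|\Delta t_j|\le w_j+2\varepsilon$ and $\Lambda^{jp}\varepsilon\le\Lambda^{-p/2}r$. These $j$ cover all residues modulo $J$, so
$$\|\Delta t\|\le C\Lambda^{-p/2}r.\tag{23}$$

*Step 6: the variables $z$.* Put $\varepsilon'=\Lambda^{-(k+5/2)p}r\ge\varepsilon$ and $a_j=R_{h_j}(x,y)$. By (20) and (17), the levels outside $\{k,k+1,k+2\}$ contribute at most $C\varepsilon'$ to $\Sigma$. Within these three levels, the same bound holds for the combs by (10) and (21), and for the waves depending on $t$ by (22). Only the tori remain. Hence (16) gives
$$\begin{aligned}\|a_{k+1}\|&\le C\varepsilon'&&\text{if }h_k\text{ is a comb},\\ \|U_ka_k+U_{k+2}a_{k+2}\|&\le C\varepsilon'&&\text{if }h_k\text{ is a torus}.\end{aligned}$$

Consider the second case. If $\Lambda^k\|\Delta z\|\ge\delta$, then (9) and (10) give
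$$c\Lambda^{-kp}\|\Delta z\|\le\|a_k\|\le\|a_{k+2}\|+C\varepsilon'\le C\Lambda^{-(k+2)p}r,$$
so $\|\Delta z\|\le C\Lambda^{-2p}r$. If $\Lambda^k\|\Delta z\|<\delta$, then (9)–(11) and (20) give
$$\|a_k\|\le C\Lambda^{k(1-p)}\|\Delta z\|^2\le CP\le C\varepsilon,$$
so $\|a_{k+2}\|\le C\varepsilon'$.

In every case not yet settled there is thus a torus $h_j$, with $j\in\{k+1,k+2\}$, such that $\|a_j\|\le C\varepsilon'$. By (8) and (17), $c\Lambda^{-jp}\|\Delta z\|\le C\varepsilon'+2\varepsilon$. In all cases, therefore,
$$\|\Delta z\|\le C\Lambda^{-p/2}r.\tag{24}$$

Since (23) and (24) hold in both halves, they combine with (21) to give $r\le C\Lambda^{-p/2}r$. This is false for large $\Lambda$. □

**Proof of Theorem 1.** We first check that an admissible map exists. If $m\ge2/p+2$, use Lemma 1.

Otherwise $pm<2+2p<4$. Put $\ell=d-m$. The hypothesis reads $d\ge1000\ell/(pm)$. It gives successively
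$$m>249,\qquad p<1/60,\qquad pm<2.1,\qquad m>400\ell,\qquad pm^2\ge1000\ell m/d>960\ell.$$
Take $J=\lfloor m/5\rfloor$ and $q=\lfloor m/(120\ell)\rfloor$. Then $J-6\ge m/6$, $q\ge m/(160\ell)$ and $s\le17\ell$. Consequently
$$4sq+2J+12\le\Bigl(\frac{68}{120}+\frac25+\frac3{100}\Bigr)m<m,$$
$$pq(J-6)\ge\frac{pm^2}{960\ell}>1,\qquad p(2J+3)\le0.84+0.05<1,$$
and Lemma 2 applies.

Replace the admissible map $G(x)$ by $\epsilon G(x/9)$ with $\epsilon>0$ small. Then $\|G'\|\le1$, the Hölder constant of $G'$ is at most $1$, and the lower estimate for $R_G$ holds up to distance $9$. Put
$$f(x)=2x+(G(x),0).$$
The contraction principle shows that $f$ is bijective. Clearly $\|f'\|\le3$ and $\|f'^{-1}\|\le1$, so $f$ is a diffeomorphism satisfying (2). Since $R_f=(R_G,0)$ and $\|R_f(x,a)\|\le\|x-a\|^{1+p}/(1+p)$, (3) follows from (4). □

For this one map, the error estimate of [4] is attained by every sequence to which it applies, up to constant factors in $\eta$ and $H$.

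**Corollary 1.** *Let $f$ and $c$ be as constructed in Theorem 1. For any $w\in\mathbb R^d$ let $x^*=f^{-1}(w)$, and let $x_0\ne x^*$ be any point with $H<1$. Then (1) converges to $x^*$ with order exactly $1+p$, and*
$$\frac\eta3\Bigl(\frac{cH}3\Bigr)^{\kappa_n}\le\|x_n-x^*\|\le3\eta H^{\kappa_n}\qquad\forall n\ge0.$$

**Proof.** Since $\|x-y\|\le\|f(x)-f(y)\|\le3\|x-y\|$,
$$\tfrac13\|x_n-x^*\|\le\|x_{n+1}-x_n\|\le3\|x_n-x^*\|.$$
As in [4], the identity $f(x_{n+1})-w=R_f(x_n,x_{n+1})$ gives $\|x_{n+1}-x_n\|\le\eta H^{\kappa_n}$ by induction. This proves the upper bound.

Since $\eta<(1+p)^{1/p}<3$, (3) applies at every step. Induction gives
$$\|x_n-x^*\|\ge\|x_0-x^*\|\bigl(c\|x_0-x^*\|^p\bigr)^{\kappa_n},$$
and $\|x_0-x^*\|\ge\eta/3$ gives the lower bound. □

## 3. A lower bound and its application

**Theorem 2.** *Let $D\subset\mathbb R^d$ be open, let $f\in C^1(D,\mathbb R^d)$ have invertible derivative, and let $E$ be the set of its exact roots.*

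*(i) Suppose that $1\le m<d$ and that the last $d-m$ components of $f$ have locally $p'$-Hölder derivatives for some $p'>p$. Then the Hausdorff dimension of $E$ is at most $m+pm(d+1)$. In particular, $E$ has measure zero if*
$$p<\frac d{d+1}\Bigl(\frac1m-\frac1d\Bigr).$$

*(ii) If $d=1$, the Hausdorff dimension of $E$ is at most $p$.*

**Proof.** (i) Let $G$ consist of the first $m$ components of $f$. The other components have remainder $O(\|x-a\|^{1+p'})$. By (4), $E$ is therefore a countable union of sets $S$, each contained in a compact ball in $D$, such that
$$\|R_G(x,y)\|\ge c\|x-y\|^{1+p}\qquad\forall x,y\in S.$$
Here the constants may depend on $S$.

Take an $\epsilon$-separated subset of $S$, where $0<\epsilon<1$. Divide it, according to the value of $G'$, into at most $C\epsilon^{-pmd}$ classes on each of which $G'$ varies by at most $c\epsilon^p/2$. Fix a class and a value $A$ of $G'$ on it. For distinct $x,y$ in the class,
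$$\|(G(y)-Ay)-(G(x)-Ax)\|\ge c\|x-y\|^{1+p}-\frac c2\epsilon^p\|x-y\|\ge\frac c2\epsilon^{1+p}.$$
The points $G(x)-Ax$ lie in a bounded subset of $\mathbb R^m$, so the class has at most $C\epsilon^{-(1+p)m}$ elements.

Thus $S$ is covered by $C\epsilon^{-m-pm(d+1)}$ balls of radius $\epsilon$, which proves the dimension bound. The bound is less than $d$ precisely under the stated condition on $p$.

(ii) Let $a\in E$. On an interval $(a,a+\delta)$, the function $R_f(x,a)$ has constant sign and modulus at least $c(x-a)^{1+p}$. For $Q(x)=(f(x)-f(a))/(x-a)$ we have
$$f'(x)-Q(x)=\frac{R_f(x,a)}{x-a},\qquad Q'(x)=\frac{R_f(x,a)}{(x-a)^2},\qquad Q(a+)=f'(a).$$
So $f'(x)-Q(x)$ and $Q(x)-f'(a)$ have the same sign, and $|f'(x)-f'(a)|\ge c(x-a)^p$.

Hence $E$ is a countable union of sets on which $f'$ is bounded and $|f'(x)-f'(y)|\ge c|x-y|^p$. An $\epsilon$-separated subset of such a set has at most $C\epsilon^{-p}$ points. □

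We now compare the two theorems. Fix the number $\ell\ge1$ of smoother equations, and ask for the least $m$ for which every root of a system with $d=m+\ell$ can be exact. The condition $m(m+\ell)\ge1000\ell/p$ is sufficient, and $m(m+\ell)\ge2\ell/(3p)$ is necessary. Up to absolute factors, the least $m$ is therefore
$$\min\Bigl\{\sqrt{\ell/p},\ 1/p\Bigr\}.$$
For $\ell=1$, an example exists in every dimension $d\ge1+32/\sqrt p$, and none exists if $d<\sqrt{1+1/p}$.

As an application, consider the discretization of $x''+x^{3/2}=0$ in [4], where $d=9$ and $p=1/2$. That system $f_0$ is smooth on the box used there, so its local convergence is at least quadratic. Let $G$ be given by Lemma 1 with $m=6$. For any $\epsilon>0$, the map $f_0+\epsilon(G,0)$ has remainder $\epsilon(R_G,0)+O(\|x-y\|^2)$. By (4), every point of the box at which its derivative is invertible is an exact root. By Theorem 2, a $C^1$ perturbation of only one equation gives a set of such roots of dimension at most $6$.

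The constant $1000$ has not been optimized, and Lemma 2 improves on Lemma 1 only for small $p$. If no equation is required to be smoother, Theorem 2 excludes only $d=1$. We do not know whether the order $p^{-1/2}$ is still optimal in that case.
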